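# Stochastic Gaussian Zeroth-Order Optimization: A Short Convergence Proof without Taylor Remainders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns zeroth-order stochastic gradient descent with Gaussian directions (ZSG) for finite-sum problems. A recent theorem states that, under quadratic regularity and bounded variance, ZSG converges at the rate $\mathcal O(1/t)$ with a leading constant governed by the trace of the Hessian. The known proof splits the gradient estimator into a linear part and a Taylor remainder, and controls the pieces through six lemmas. We give a simpler proof that leaves the estimator whole. As a function of the direction, a central difference is odd, and its gradient is an average of two stochastic gradients. One elementary inequality for odd functions and one completed square then give the descent estimate. The argument is self-contained, improves the constants, and needs no smoothness bound on the individual samples, which the known proof uses implicitly.

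## 1 Introduction

Many learning problems are too large for full passes over the data, and in some of them only loss values can be computed. The model problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

The ZSG method evaluates a minibatch loss at two points $x\pm\alpha u$, with $u$ Gaussian, and moves along $u$ in proportion to the difference.

The paper *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra*, cited below as [SGZO], analyzes this method in terms of the Hessian $\mathbf M$ and two regularity constants $\gamma_u,\gamma_l$. Its main result is Theorem 4.8, whose quadratic case is Theorem 4.5. It gives the iteration complexity

$$\mathcal O\left(\left[\frac{\gamma_u\operatorname{tr}(\mathbf M)\sigma^2}{\gamma_l^2\lambda_{\min}^2(\mathbf M)}+Q_2\right]\frac1\varepsilon\right),$$

where $\sigma^2$ is the gradient variance and $Q_2$ accounts for the finite difference. We give a simpler proof of this theorem, including its explicit constants.

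### 1.1 Literature Review

The classical analyses of Gaussian finite differences are those of Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017). Yue et al. (2023) showed for quadratics that measuring the estimator in the Hessian norm replaces $d\lambda_{\max}$ by the trace. Related bounds appear in Malladi et al. (2023), Wang et al. (2024) and Ye et al. (2025).

The only earlier proof of the present theorem that we know is the one in [SGZO]. It writes the estimator as $uu^\top\nabla f(x,\mathcal S)+\phi$ and bounds $\phi$ pointwise (their Lemma 3.1). It treats the linear part with a formula for products of Gaussian quadratic forms (B.1 and 4.1). It then uses sixth moments (B.2) to carry $\phi$ through the second-order term (B.4) and the first-order term (B.5). The high-probability analysis of Ye (2026) starts from the same splitting and assumes that each sample is smooth.

Concentration and Poincaré inequalities have been applied to two-point estimators before, notably by Shamir (2017) and Akhavan et al. (2023). The work closest to ours in its tools is Akiyama (2026). It combines Gaussian integration by parts, the Poincaré inequality, a Bochner identity and symmetrization to obtain trace-dependent rates with a dimension-free bias. Its curvature hypothesis is weaker than the one used here. It treats constant steps and additive noise in the function values, rather than the minibatch model with decreasing steps.

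Our individual ingredients are classical:

- Gaussian integration by parts is Stein's identity (Stein, 1981).
- Inequality (12) below is standard for Gaussian Sobolev spaces (Da Prato & Zabczyk, 2002, Chapter 9).
- The rotation in (13) is the Maurey–Pisier proof of a Poincaré inequality (Pisier, 1986).
- Completing the square is the usual treatment of biased SGD (Ajalloeian & Stich, 2020).
- The final recursion is of a standard type (Chung, 1954; Bottou et al., 2018).

What we add is the observation that, applied to the whole central difference, these tools make the splitting unnecessary. Each step is proved below.

### 1.2 Contributions

- **One lemma for the estimator.** Lemma 3.1, whose proof takes two displays, replaces the six lemmas listed above. There is no remainder to track, and no Gaussian moment above the second is computed. Quadratic and general objectives are handled together.
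- **No regularity bound on the samples.** The remainder bound in [SGZO] applies quadratic regularity to minibatch losses, although it is assumed only for $f$. Our proof uses it only for $f$.
- **Better constants.** The noise constant drops from $54$ to $21$. The finite-difference term loses its factor $(d+6)^3$ and vanishes for quadratics.

Two parameter conditions printed in Theorem 4.8 of [SGZO] differ from those used in its proof. We explain this after Corollary 4.4, and Appendix D shows that the printed versions cannot hold in general.

## 2 Notation and Assumptions

Write $\|h\|_A^2=h^\top Ah$ and $a_+=\max\{a,0\}$. For a random minibatch $\mathcal S\sim\mathcal D$ of indices in (1), let $f(x,\mathcal S)=|\mathcal S|^{-1}\sum_{j\in\mathcal S}f_j(x)$. The $f_j$ are differentiable. The assumptions are those of [SGZO], where the first is taken from Frangella et al. (2023).

**Assumption 2.1 (quadratic regularity).** The function $f$ is twice differentiable with Hessian $\mathbf M(\cdot)$, and there are constants $\gamma_l,\gamma_u>0$ such that, for all $x,h,z$,

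$$\frac{\gamma_l}2\|h\|^2_{\mathbf M(z)}\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\frac{\gamma_u}2\|h\|^2_{\mathbf M(z)}.$$

**Assumption 2.2 (bounded variance).** For every $x$, the stochastic gradient $\nabla f(x,\mathcal S)$ has mean $\nabla f(x)$, and $\mathbb E\|\nabla f(x,\mathcal S)-\nabla f(x)\|^2\le\sigma^2$.

As in [SGZO], $\operatorname{tr}(\mathbf M)$, $\lambda_{\max}(\mathbf M)$ and $\lambda_{\min}(\mathbf M)>0$ are constants giving the worst values of these quantities over a set of reference points. Any nonempty set will do here, even a single point. Fix one reference point $z$ and put

$$A=\gamma_u\mathbf M(z),\qquad \tau=\gamma_u\operatorname{tr}(\mathbf M),\qquad L=\gamma_u\lambda_{\max}(\mathbf M),\qquad \mu=\gamma_l\lambda_{\min}(\mathbf M).$$

Then

$$\frac\mu2\|h\|^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\frac12\|h\|_A^2, \tag{2}$$

with $\operatorname{tr}A\le\tau$, $A\preceq LI$ and $\mu\le L\le\tau\le dL$. Writing $f^*=\min f$, we have two familiar consequences:

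$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*), \tag{3}$$

$$\|\nabla f(x+h)-\nabla f(x)\|^2\le L\|h\|_A^2. \tag{4}$$

For (3), minimize the lower bound on $f(x+h)$ over $h$. For (4), letting $h\to0$ in (2) shows that every Hessian $H$ of $f$ satisfies $0\preceq H\preceq A$. Hence $H^2\preceq LH\preceq LA$, and the mean value inequality applies.

## 3 Algorithm Description

Given a point $x$, a minibatch $\mathcal S$ and a scale $\alpha>0$, define

$$\psi_{x,\mathcal S}(u)=\frac{f(x+\alpha u,\mathcal S)-f(x-\alpha u,\mathcal S)}{2\alpha}.$$

> **Algorithm 1 (ZSG).** Start from $x^0\in\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. Draw $\mathcal S_t\sim\mathcal D$ and $u^t\sim\mathcal N(0,I_d)$, independently of each other and of the past.
> 2. Set $x^{t+1}=x^t-\eta_t\,\psi_{x^t,\mathcal S_t}(u^t)\,u^t$.

We regard $\psi_{x,\mathcal S}$ as a function of the direction $u$. It is odd, and differentiating it cancels the factor $1/\alpha$:

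$$\nabla\psi_{x,\mathcal S}(u)=\tfrac12\big[\nabla f(x+\alpha u,\mathcal S)+\nabla f(x-\alpha u,\mathcal S)\big]. \tag{5}$$

The assumptions control the right side directly. So it suffices to describe the estimator $\psi(u)u$ in terms of $\nabla\psi$.

**Lemma 3.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be odd and differentiable, with a gradient of at most linear growth. For $u\sim\mathcal N(0,I_d)$ and any $A\succeq0$,*

$$\mathbb E[\psi(u)u]=\mathbb E\nabla\psi(u),\qquad \mathbb E\|\psi(u)u\|_A^2\le9\operatorname{tr}(A)\,\mathbb E\|\nabla\psi(u)\|^2. \tag{6}$$

The proof is in Appendix A.1. The growth condition is automatic for (5). Indeed, $\nabla f$ is Lipschitz by (4), and a minibatch drawn with probability $p>0$ satisfies $\|\nabla f(\cdot,\mathcal S)-\nabla f\|\le\sigma/\sqrt p$ everywhere.

## 4 Main Theoretical Results

Throughout this section, Assumptions 2.1 and 2.2 hold and $x^t$ is generated by Algorithm 1. Put

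$$\Delta_t=\mathbb E[f(x^t)-f^*],\qquad B=\begin{cases}0&\text{if $f$ is quadratic},\\ L\tau\alpha^2&\text{otherwise}.\end{cases}$$

All the results follow from one descent estimate. Their proofs are in Appendices A.2, B and C.

**Lemma 4.1.** *If $0<\eta_t\le1/(9\tau)$, then*

$$\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\tfrac92\eta_t^2\tau\sigma^2+\tfrac12\eta_tB. \tag{7}$$

We first consider a fixed step size.

**Theorem 4.2.** *If $\eta_t\equiv\eta\in(0,1/(9\tau)]$, then*

$$\Delta_t\le(1-\mu\eta)^t\Delta_0+\frac{9\eta\tau\sigma^2+B}{2\mu}.$$

This implies Theorems 4.3 and 4.7 of [SGZO]. There the contraction factor is $1-\mu\eta/2$, and the additive term is at least $6\eta\tau\sigma^2/\mu+(d+6)^3L^2\alpha^2/(4\mu)$.

The main result concerns decreasing step sizes.

**Theorem 4.3.** *Let $\eta_t=\dfrac{3}{\mu(\gamma+t)}$ with $\gamma\ge27\tau/\mu$. For any $\alpha>0$ and any horizon $T$, set*

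$$K=\frac{21\tau\sigma^2}{\mu^2}+\frac{3B(\gamma+T)}{4\mu}.$$

*Then, for $0\le t\le T$,*

$$\Delta_t\le\frac K{\gamma+t}+\Big(\frac\gamma{\gamma+t}\Big)^3\Big(\Delta_0-\frac K\gamma\Big)_+\le\frac{\max\{\gamma\Delta_0,K\}}{\gamma+t}. \tag{8}$$

It remains to compare constants. In our notation, those of [SGZO] are

$$Q_2=\frac{3(6L+36\gamma_l\tau)L^2(d+6)^3\alpha_0^2}{4\mu^2},\qquad v=\max\Big\{\gamma\Delta_0,\ \frac{54\tau\sigma^2}{\mu^2}+Q_2\Big\}. \tag{9}$$

**Corollary 4.4 (Theorems 4.5 and 4.8 of [SGZO]).** *Let $\eta_t=3/(\mu(\gamma+t))$ with $\eta_0\le1/(12\tau)$, that is, $\gamma\ge36\tau/\mu$. Let $\alpha\le\alpha_0/\sqrt{T+1}$.*

1. *For $\gamma=36\tau/\mu$, and more generally whenever $\gamma\le6(d+6)^3L^2/(\mu\tau)$,*
$$\mathbb E[f(x^t)-f^*]\le\frac v{\gamma+t}\qquad(0\le t\le T). \tag{10}$$
2. *If $f$ is quadratic, (10) holds for every $\gamma\ge36\tau/\mu$ and every $\alpha>0$, even with $Q_2$ deleted.*
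3. *For general $f$ and every $\gamma\ge36\tau/\mu$, (10) holds with $1.002\,v$ in place of $v$.*

*In every case, the number of iterations needed for expected error $\varepsilon$ is*

$$\mathcal O\Big(\Big[\frac{\tau\sigma^2}{\mu^2}+Q_2\Big]\frac1\varepsilon\Big)\qquad(\varepsilon\to0). \tag{11}$$

The statement in [SGZO] prints $\alpha\le\sqrt{\alpha_0/(T+1)}$ and puts no upper limit on $\gamma$. Its proof (Section D.2 there, reused in D.4) substitutes $\alpha^2=\alpha_0^2/(T+1)$ and $\gamma=36\tau/\mu$. Part 1 therefore contains the theorem with the parameters for which it is derived, and part 2 contains the quadratic theorem exactly as printed. For general $f$, Appendix D shows that the printed condition on $\alpha$ is insufficient and that the factor in part 3 cannot be $1$.

## 5 Conclusion and Future Work

The trace-dependent rate of ZSG follows from two properties of the central difference: it is odd in the direction, and its gradient is given by (5). Lemma 3.1 turns these into the mean and second-moment bounds of an ordinary SGD argument. Gaussianity enters only through that lemma and the identity $\mathbb E\,uu^\top=I$. Analogues of (6) would thus be a natural route to other direction distributions.

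## References

[SGZO] *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra.* Manuscript.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.

S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

L. Bottou, F. E. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review* 60, 2018.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 1954.

G. Da Prato and J. Zabczyk. *Second Order Partial Differential Equations in Hilbert Spaces.* Cambridge University Press, 2002.

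Z. Frangella, P. Rathore, S. Zhao and M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23, 2013.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics* 17, 2017.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18, 2017.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

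Y. Wang, H. Ye, G. Dai and I. Tsang. Can Gaussian sketching converge faster on a preconditioned landscape? *ICML*, 2024.

H. Ye. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2606.20446, 2026.

H. Ye, X. Chang and X. Chen. A unified zeroth-order optimization framework via oblivious randomized sketching. arXiv:2510.10945, 2025.

P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

## A Proof of Important Lemmas

### A.1 Proof of Lemma 3.1

The function $\psi$ is locally Lipschitz, and $\psi$ and $\nabla\psi$ grow at most polynomially. So all expectations below are finite, and integration by parts against the Gaussian density gives $\mathbb E[u_ih]=\mathbb E[\partial_ih]$ for $h=\psi$ and for $h=u_i\psi^2$.

The choice $h=\psi$ is the first claim. The choice $h=u_i\psi^2$ gives $\mathbb E[u_i^2\psi^2]=\mathbb E\psi^2+2\mathbb E[u_i\psi\,\partial_i\psi]$. Bounding the last term by $2ab\le a^2/2+2b^2$ and rearranging, we get

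$$\mathbb E[u_i^2\psi^2]\le2\,\mathbb E\psi^2+4\,\mathbb E(\partial_i\psi)^2. \tag{12}$$

To bound $\mathbb E\psi^2$, let $w$ be an independent copy of $u$, and join $u$ to $-u$ by the arc $p(\theta)=u\cos\theta+w\sin\theta$, $0\le\theta\le\pi$. For each $\theta$, the vectors $p(\theta)$ and $p'(\theta)$ are independent standard Gaussians, since the pair is a rotation of $(u,w)$. Oddness and Cauchy–Schwarz give

$$4\,\mathbb E\psi^2=\mathbb E\Big(\int_0^\pi\langle\nabla\psi(p),p'\rangle\,d\theta\Big)^2\le\pi\int_0^\pi\mathbb E\langle\nabla\psi(p),p'\rangle^2\,d\theta=\pi^2\,\mathbb E\|\nabla\psi\|^2. \tag{13}$$

Since $\pi^2/2+4<9$, we obtain $\mathbb E[u_i^2\psi^2]\le9\,\mathbb E\|\nabla\psi\|^2$. This holds in any orthonormal coordinates. Choose them so that $A$ is diagonal, multiply by $A_{ii}$, and sum over $i$. $\square$

### A.2 Proof of Lemma 4.1

Condition on $x^t=x$, and write $\eta=\eta_t$, $g=\nabla f(x)$ and $\psi=\psi_{x,\mathcal S}$. For fixed $u$, the average of (5) over $\mathcal S$ is

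$$G=\tfrac12\big[\nabla f(x+\alpha u)+\nabla f(x-\alpha u)\big].$$

By convexity of $\|\cdot\|^2$, Assumption 2.2 gives $\mathbb E_{\mathcal S}\|\nabla\psi-G\|^2\le\sigma^2$, and (4) gives $\|G-g\|^2\le L\alpha^2\|u\|_A^2$. If $f$ is quadratic, then $G=g$. Since $\mathbb E\|u\|_A^2=\operatorname{tr}A\le\tau$, it follows that

$$\mathbb E\|\nabla\psi\|^2\le\mathbb E\|G\|^2+\sigma^2,\qquad \mathbb E\|G-g\|^2\le B.$$

Apply the upper bound in (2) with $h=-\eta\psi(u)u$, then Lemma 3.1 for each $\mathcal S$, and then $9\eta\tau\le1$:

$$\begin{aligned}
\mathbb Ef(x^{t+1})-f(x)
&\le-\eta\,\mathbb E\langle g,G\rangle+\tfrac92\eta^2\tau\big(\mathbb E\|G\|^2+\sigma^2\big)\\
&\le\tfrac\eta2\,\mathbb E\big[\|G\|^2-2\langle g,G\rangle\big]+\tfrac92\eta^2\tau\sigma^2\\
&=-\tfrac\eta2\|g\|^2+\tfrac\eta2\,\mathbb E\|G-g\|^2+\tfrac92\eta^2\tau\sigma^2.
\end{aligned}$$

The first term is at most $-\mu\eta(f(x)-f^*)$ by (3), and the second is at most $\eta B/2$. Averaging over $x^t$ gives (7). $\square$

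## B Proof of Main Theorems

### B.1 Proof of Theorem 4.2

Iterate (7) and use $\sum_{j\ge0}(1-\mu\eta)^j=1/(\mu\eta)$. $\square$

### B.2 Proof of Theorem 4.3

Let $t<T$ and $s=\gamma+t\ge27$. Since $\eta_t\le1/(9\tau)$, Lemma 4.1 gives

$$\Delta_{t+1}\le\Big(1-\frac3s\Big)\Delta_t+\frac{81\tau\sigma^2}{2\mu^2s^2}+\frac{3B}{2\mu s}\le\Big(1-\frac3s\Big)\Delta_t+\frac{2K}{s^2}. \tag{14}$$

The sequence $y_t=K/(\gamma+t)$ satisfies the reverse inequality:

$$\Big(1-\frac3s\Big)y_t+\frac{2K}{s^2}=\frac{(s-1)K}{s^2}\le y_{t+1}.$$

Subtracting, we get $\Delta_{t+1}-y_{t+1}\le(1-3/s)(\Delta_t-y_t)$. By Bernoulli's inequality, $0\le1-3/s\le(s/(s+1))^3$. The product of these bounds telescopes, so

$$\Delta_t-y_t\le\Big(\frac\gamma{\gamma+t}\Big)^3(\Delta_0-y_0)_+. \tag{15}$$

This is the first inequality in (8). Lowering the exponent from $3$ to $1$ gives the second. $\square$

## C Proof of the Main Corollary

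Write $R=54\tau\sigma^2/\mu^2+Q_2$, so that $v=\max\{\gamma\Delta_0,R\}$. From (9),

$$Q_2\ge\frac{9L^3(d+6)^3\alpha_0^2}{2\mu^2}. \tag{16}$$

*Part 1.* Since $\gamma\ge1$, we have $(\gamma+T)\alpha^2\le\gamma\alpha_0^2$. The upper limit on $\gamma$ and (16) then give

$$\frac{3B(\gamma+T)}{4\mu}\le\frac{3\gamma L\tau\alpha_0^2}{4\mu}\le Q_2.$$

Thus $K\le R$, and (8) implies (10). The value $\gamma=36\tau/\mu$ is within the limit because $6\tau^2\le6d^2L^2\le(d+6)^3L^2$.

*Part 2.* Here $B=0$, so $K=21\tau\sigma^2/\mu^2$ and (8) applies directly.

*Part 3.* Put $N=21\tau\sigma^2/\mu^2$ and repeat B.2 with $y_t=(N+2Bt/\mu)/(\gamma+t)$. For $s\ge3$ we have $3/(2s)\le2/(s+1)$, so

$$\Big(1-\frac3s\Big)y_t+\frac{2N}{s^2}+\frac{3B}{2\mu s}\le\frac{(s-1)(N+2Bt/\mu)}{s^2}+\frac{2B/\mu}{s+1}\le y_{t+1}.$$

Together with the first inequality in (14), this yields (15) for the new $y_t$. Hence

$$(\gamma+t)\Delta_t\le\max\{\gamma\Delta_0,N\}+2Bt/\mu.$$

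Finally, $2Bt/\mu\le2dL^3\alpha_0^2/\mu^2\le Q_2/500\le v/500$, by (16) and the AM–GM bound $(d+3+3)^3\ge243d$.

*Complexity.* In all three cases $y_T\le R/(\gamma+T)$. By (15), $\Delta_T\le\varepsilon$ as soon as

$$T\ge\frac{2R}\varepsilon+\gamma\Big(\frac{2\Delta_0}\varepsilon\Big)^{1/3}.$$

The second term is of lower order as $\varepsilon\to0$, which proves (11). $\square$

## D Examples Concerning the Hypotheses

These one-dimensional examples are not used in the proofs. They support our comments on the statement and proof in [SGZO].

**The remainder bound needs regularity of the samples.** Let $f_{1,2}(x)=x^2/2\pm(\sigma\alpha/\pi)\sin(\pi x/\alpha)$, and sample one index uniformly. Both assumptions hold with $\gamma_l=\gamma_u=1$. At $x=0$ and $u=1$, the estimator is $0$ and the sample gradient is $\pm\sigma$. The remainder therefore has size $\sigma$, which is arbitrary, whereas Lemma 3.1 of [SGZO] bounds it by $\alpha/2$. Theorem 4.3 covers this example with $B=0$.

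For the next two examples take $n=1$, $\sigma=0$ and $T=1$, and let $F(x)=x^2+x-\sin x$. Then $1\le F''\le3$ and $\min F=F(0)=0$. Assumption 2.1 holds with $\gamma_l=1/3$ and $\gamma_u=3$. We use all of $\mathbb R$ as the set of reference points.

**The exact bound (10) needs an upper limit on $\gamma$.** Let $f=F$, and fix $\alpha_0$ and an admissible $\alpha$. The mean of the estimator at $x$ is

$$m(x)=2x+1-e^{-\alpha^2/2}\cos x,$$

and $m(0)>0$. Choose $x^0<0$ with $m(x^0)>0$. Since $F'(x^0)<0$, convexity gives

$$\Delta_1\ge\Delta_0-\eta_0F'(x^0)\,m(x^0)>\Delta_0$$

for every $\eta_0>0$. But $v=\gamma\Delta_0$ for large $\gamma$, and then (10) would give $\Delta_1<\Delta_0$.

**The condition on $\alpha$ must match $Q_2$.** Suppose $\alpha^2=\alpha_0/2$, as the printed condition allows. Let $f(x)=\alpha^2F(x/\alpha)$, which has the same curvature constants as $F$. Take $x^0=0$ and $\gamma=36\tau/\mu$. Then $x^1=-\eta_0\alpha u(u-\sin u)$, so

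$$\Delta_1\ge\tfrac12\,\mathbb E(x^1)^2=c\,\alpha_0,$$

with $c>0$ independent of $\alpha_0$. Since $v=Q_2$ is a fixed multiple of $\alpha_0^2$, (10) fails for small $\alpha_0$.
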